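# OPTIMAL REGULARITY FOR THE BILATERALLY CONSTRAINED PREDUAL OF TOTAL VARIATION REGULARIZATION ON A RECTANGLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predual of $\ell^1$-anisotropic total variation denoising controls only the divergence of its unknown, and its box constraint is neither smooth nor strictly convex. It is shown that on a rectangle it nevertheless has regular solutions. Every datum of bounded variation admits a solution of bounded variation, which is continuous unless the datum jumps along a horizontal or vertical line. The solution of least norm belongs to $W^{1,\tau}$ whenever the datum does, for $1<\tau\le\infty$. The Lipschitz bound is independent of the regularization weight, holds uniformly for the staggered grid discretization, and persists under a small penalty on the solenoidal part of the field. Examples show that in general no regularity is gained over the datum, that polynomial data need not admit a $C^1$ solution, and that in three dimensions the least norm solution for Lipschitz data need not be Lipschitz.

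**Key words.** total bounded variation, predual, box constraints, gradient constraints, Lipschitz regularity, mesh independence

**AMS subject classifications.** 49N60, 49M29, 35J87, 94A08

## 1. Introduction and notation

Let $\Omega=(0,L_1)\times(0,L_2)$, $f\in L^2(\Omega)$, and $\beta>0$. We consider the denoising problem

$$\min\ \tfrac12\|u-f\|_2^2+\beta\big(|D_xu|(\Omega)+|D_yu|(\Omega)\big)\quad\text{over } u\in BV(\Omega). \tag{1.1}$$

Hintermüller and Kunisch [10] identified its Fenchel predual as

$$\min\ \tfrac12\|\operatorname{div}p+f\|_2^2\quad\text{over } p\in\mathcal K=\{p\in H_0(\operatorname{div}):\ |p_1|\le\beta,\ |p_2|\le\beta\}, \tag{1.2}$$

with $u=f+\operatorname{div}p$. Here $H_0(\operatorname{div})$ consists of the $L^2$ fields with divergence in $L^2$ and zero normal trace. The solutions of (1.2) are not unique, and [10] therefore also studies the uniquely solvable problem

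$$\min\ \tfrac12\|\operatorname{div}p+f\|_2^2+\tfrac\gamma2\|Pp\|_2^2\quad\text{over } p\in\mathcal K, \tag{1.3}$$

where $\gamma>0$ and $P$ is the $L^2$-orthogonal projection onto the divergence-free fields in $H_0(\operatorname{div})$.

In one dimension (1.2) is the taut string problem, a bilateral obstacle problem with a classical regularity theory. In two dimensions its leading operator $\nabla\operatorname{div}$ does not smooth, which is why an artificial $H^1$ term is added in [10, section 3]. In fact no interior estimate can hold. Near the origin take $u=f=y(1+x)$. The local optimality conditions $\operatorname{div}p=u-f$, $p_1\in\beta\operatorname{sign}u_x$, $p_2\in\beta\operatorname{sign}u_y$ then have exactly one solution, the discontinuous field $p=\beta(\operatorname{sign}y,1)$.

We prove that the boundary value problem excludes such behavior. Let $p^\dagger$ be the solution of (1.2) of least $L^2$-norm, which is the one selected by (1.3) as $\gamma\to0$. For $f\in W^{1,1}(\Omega)$ we obtain the pointwise inequality

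$$|\operatorname{curl}p^\dagger(x,y)|\le 2\int_0^{L_1}|f_y(\xi,y)|\,d\xi+2\int_0^{L_2}|f_x(x,\eta)|\,d\eta .$$

If $f$ is Lipschitz, then so is $p^\dagger$, with a bound that does not involve $\beta$. A weighted norm adapted to the datum yields a solution of bounded variation for every $f\in BV(\Omega)$. These results concern rectangles and the anisotropy in (1.1).

Let us compare them with earlier work. For the primal problem (1.1), Łasica, Moll, and Mucha [11] proved that moduli of continuity of a certain form are preserved on rectangles, and they constructed $u$ and $p$ for data that are piecewise constant on rectangles. Much less is known about dual fields. For smooth elliptic norms, their Lebesgue points are studied in [5]. For the Euclidean norm, a Lipschitz dual solution is a hypothesis of the error analysis in [6]. It can fail to exist for discontinuous data [2], and [1] derives rates from assumed Sobolev regularity. To our knowledge, no earlier result provides a continuous, Sobolev, or $BV$ solution of (1.2) for general smooth data.

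In terms of a stream function, $p^\dagger$ minimizes a Dirichlet integral while the gradient is confined to a square that moves with the point $(x,y)$. Regularity under gradient constraints is known for Euclidean balls [4, 8], and for fixed polygons and other fixed convex sets [7, 12]. Here the constraint is at once nonsmooth, not strictly convex, and dependent on position. Moreover, it has no Slater point unless $u$ is constant. The last feature is shared by the theorems of Fathi and Siconolfi [9] and Bernard [3] on $C^1$ and $C^{1,1}$ critical subsolutions of Hamilton–Jacobi equations, which assume smooth, strictly convex Hamiltonians. From Brezis and Stampacchia [4] we take the idea of bounding a Laplacian by means of an admissible variation. The new ingredients are the variation in Lemma 3.1 and the maximum principle in Lemma 3.2.

Section 2 states the main results. Section 3 proves them on a grid, and section 4 passes to the limit. In section 5 we apply them to $H^1$ smoothing with $\gamma=0$ and to the uniqueness question in [10, Remark 1]. Section 6 contains the examples.

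We write $\|\cdot\|_\tau$ for the $L^\tau$-norm and $(\cdot,\cdot)$ for the $L^2$ inner product. In $\|\nabla v\|_\tau$ all first derivatives of all components are combined in the $\ell^\tau$-norm. Unless stated otherwise, constants $C$ depend only on $\Omega$ and, where it occurs, on $\tau$. For $g\in L^2(\Omega)$ we set

$$S(g)=\{p\in\mathcal K:\ \operatorname{div}p=g\}.$$

The solution set of (1.2) is $S(u-f)$. Since $p-Pp$ is determined by $\operatorname{div}p$, minimizing $\|p\|_2$ over $S(g)$ is the same as minimizing $\|Pp\|_2$.

For $v\in BV(\Omega)$, the *column and row variations* are the measures

$$\mu_1[v](I)=|D_xv|\big(I\times(0,L_2)\big),\qquad \mu_2[v](I)=|D_yv|\big((0,L_1)\times I\big)$$

on $(0,L_1)$ and $(0,L_2)$, respectively. On $\Omega$ we put

$$M_1[v]=\mu_1[v]\otimes dy,\qquad M_2[v]=dx\otimes\mu_2[v].$$

Note that $\mu_2[v](\{y\})=\int|v(x,y+)-v(x,y-)|\,dx$. Thus the atoms of $\mu_2[v]$ mark the horizontal edges of the image $v$, and those of $\mu_1[v]$ mark its vertical edges.

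## 2. Regularity of the predual

The first result allows discontinuous and unbounded data.

**THEOREM 2.1.** *For every $f\in BV(\Omega)$, problem (1.2) has a solution $p\in BV(\Omega)^2$ with*

$$|D_yp_1|\le10\,M_2[f],\qquad |D_xp_2|\le10\,M_1[f],\qquad \|\partial_xp_1\|_2+\|\partial_yp_2\|_2\le C|Df|(\Omega). \tag{2.1}$$

*It has a representative for which $p_1$ is continuous at every $(x,y)\in\overline\Omega$ such that $y$ is not an atom of $\mu_2[f]$, and $p_2$ is continuous wherever $x$ is not an atom of $\mu_1[f]$. If $f$ is bounded and $\mu_1[f],\mu_2[f]$ have bounded densities, then $p$ is Lipschitz.*

For instance, the characteristic function of a finite union of discs admits a continuous solution. A piecewise Lipschitz image whose jumps lie on finitely many segments, none parallel to an axis, admits a Lipschitz solution.

The second result concerns $p^\dagger$ and the solution $p_\gamma$ of (1.3).

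**THEOREM 2.2.** (a) *If $f\in BV(\Omega)$, then $\operatorname{curl}p^\dagger$ is a measure and*
$$|\operatorname{curl}p^\dagger|\le2M_1[f]+2M_2[f].$$

(b) *If $f\in W^{1,\tau}(\Omega)$ with $1<\tau\le\infty$, then $\|\nabla p^\dagger\|_\tau\le C\|\nabla f\|_\tau$.*

(c) *There is $\gamma_0=\gamma_0(\Omega)>0$ such that $\|\nabla p_\gamma\|_\infty\le C\|\nabla f\|_\infty$ for all Lipschitz $f$ and $0<\gamma\le\gamma_0$. For such $f$, $p_\gamma\to p^\dagger$ uniformly as $\gamma\to0$.*

Both theorems rest on the following statement about the divergence equation. Regularity is obtained without enlarging $\beta$, even when $\beta$ is the smallest value for which the equation can be solved.

**THEOREM 2.3.** *Let $g\in BV(\Omega)$ and $S(g)\ne\emptyset$.*

(a) *There is $p\in S(g)$ with $|D_yp_1|\le5M_2[g]$, $|D_xp_2|\le5M_1[g]$, and*

$$\max\big(\|\partial_xp_1\|_2,\|\partial_yp_2\|_2\big)\le\|g\|_2+4\big(|D_xg|(\Omega)\,|D_yg|(\Omega)\big)^{1/2}.$$

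*It is Lipschitz if $g$ is bounded and $\mu_1[g],\mu_2[g]$ have bounded densities.*

(b) *The least norm element $p$ of $S(g)$ satisfies $|\operatorname{curl}p|\le M_1[g]+M_2[g]$. If $g\in W^{1,\tau}(\Omega)$ with $1<\tau\le\infty$, then $\|\nabla p\|_\tau\le C\|\nabla g\|_\tau$.*

To apply this with $g=u-f$, we need to know that denoising does not increase the row and column variations. The Lipschitz case of the last assertion below is essentially contained in [11].

**PROPOSITION 2.4.** *If $f\in BV(\Omega)$, then the solution of (1.1) satisfies $\mu_i[u]\le\mu_i[f]$ for $i=1,2$. If $f\in W^{1,\tau}(\Omega)$ with $1<\tau\le\infty$, then $\|\nabla u\|_\tau\le\|\nabla f\|_\tau$.*

*Remark 1.* In [10] the data term is, more generally, $\frac12\|Ku-f\|_2^2+\frac\alpha2\|u\|_2^2$ with $K\in\mathcal L(L^2(\Omega))$. Let $\alpha>0$, let $u$ be the primal solution, and put $\tilde f=K^*(f-Ku)$. By [10, Theorem 2.2], the predual solutions are the $p\in\mathcal K$ with $\alpha u=\operatorname{div}p+\tilde f$ and $(u,\operatorname{div}(p'-p))\ge0$ for all $p'\in\mathcal K$. They are therefore exactly the solutions of (1.2) with datum $\tilde f$. In particular, if $K^*$ maps $L^2$ into $W^{1,\infty}$, as it does for a smooth blur, then the least norm solution is Lipschitz for every $f\in L^2(\Omega)$.

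## 3. The discretized problem

Divide $\Omega$ into $N_1\times N_2$ cells of size $h_1\times h_2$, where $N_i\ge2$ and $\frac12\le h_1/h_2\le2$. Images are functions on cells. A *field* $p$ consists of values $p_1$ on the vertical edges and $p_2$ on the horizontal edges, equal to zero on edges contained in $\partial\Omega$. In this section

$$\partial_xv=\frac{v(\cdot+h_1/2,\cdot)-v(\cdot-h_1/2,\cdot)}{h_1},\qquad \partial_yv=\frac{v(\cdot,\cdot+h_2/2)-v(\cdot,\cdot-h_2/2)}{h_2}.$$

Thus $\operatorname{div}p=\partial_xp_1+\partial_yp_2$ is a cell function. Discrete norms carry the weight $h_1h_2$. We define $\mathcal K_h$, $S_h(g)$, and $P_h$ in analogy with $\mathcal K$, $S(g)$, and $P$.

We extend all functions by reflection to the torus $\mathbb T=\mathbb R^2/(2L_1\mathbb Z\times2L_2\mathbb Z)$. Cell functions are even in both variables, $p_1$ is odd in $x$ and even in $y$, and $p_2$ is even in $x$ and odd in $y$. The functions

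$$s=\partial_yp_1,\qquad r=\partial_xp_2$$

live on vertices and vanish at boundary vertices. If $\operatorname{div}p=g$, then

$$\partial_xs=\partial_yg-\partial_y^2p_2,\qquad \partial_yr=\partial_xg-\partial_x^2p_1. \tag{3.1}$$

On interior horizontal and vertical grid lines, respectively, we set

$$k_g(y)=h_1\sum_x|\partial_yg(x,y)|,\qquad l_g(x)=h_2\sum_y|\partial_xg(x,y)|.$$

The sums run over the edges of the line in $\Omega$.

Assume $S_h(g)\neq\emptyset$. Fix a field $q$ and positive weights $a(y)$ and $b(x)$ on the interior horizontal and vertical grid lines. We study the solution $p$ of

$$\min\ \sum b(x)(p_1-q_1)^2+\sum a(y)(p_2-q_2)^2\quad\text{over }p\in S_h(g), \tag{3.2}$$

where the sums run over interior edges. At interior vertices put

$$\sigma=\frac{\partial_y(p_1-q_1)}{a},\qquad\rho=\frac{\partial_x(p_2-q_2)}{b},$$

and let $\sigma=\rho=0$ at boundary vertices. An edge is *active* if the value of $p$ on it is $\pm\beta$.

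**LEMMA 3.1.** *Let $E\geq0$ be a constant with $|\partial_yq_1/a-\partial_xq_2/b|\le E$ at all interior vertices. Then, at every interior vertex,*

$$\begin{aligned}\sigma>\rho\ &\Longrightarrow\ s\le k_g+Ea\ \text{ and }\ r\ge-l_g-Eb,\\ \sigma<\rho\ &\Longrightarrow\ s\ge-k_g-Ea\ \text{ and }\ r\le l_g+Eb.\end{aligned}$$

*Proof.* We orient the active edges. A horizontal edge points to the right if $p_2=\beta$ and to the left if $p_2=-\beta$. A vertical edge points down if $p_1=\beta$ and up if $p_1=-\beta$.

Call a vertex function $F$ *admissible* if it vanishes at boundary vertices and $F(\text{head})\ge F(\text{tail})$ on every active edge. Then $p+t(\partial_yF,-\partial_xF)\in S_h(g)$ for small $t>0$. Since $b$ is independent of $y$ and $a$ is independent of $x$, optimality and summation by parts give

$$\sum ab\,(\sigma-\rho)F\le0. \tag{3.3}$$

On each interior horizontal line let $G_1$ be the vertex function with $\partial_xG_1=\partial_yg$ and minimum zero. On each interior vertical line let $G_2$ be the vertex function with $\partial_yG_2=-\partial_xg$ and minimum zero. Both are defined only in $\overline\Omega$, and $0\le G_1\le k_g$, $0\le G_2\le l_g$. Set

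$$A_1=(s-G_1-Ea)_+,\qquad A_2=(-r-G_2-Eb)_+ .$$

These functions vanish at the endpoints of their lines. By (3.1),

$$\partial_x(s-G_1)=-\partial_y^2p_2,\qquad\partial_y(-r-G_2)=\partial_x^2p_1 .$$

A second difference of $p_i$ is nonpositive where $p_i=\beta$ and nonnegative where $p_i=-\beta$. Hence $A_1$ does not decrease from tail to head along active horizontal edges, and the same holds for $A_2$ along active vertical edges.

Define

$$F=\begin{cases}\max(A_1,A_2)&\text{at interior vertices where }\sigma>\rho,\\0&\text{at all other vertices.}\end{cases}$$

We claim that $F$ is admissible. On an active horizontal edge $p_2$ is extremal, so $r\ge0$ at the tail and $r\le0$ at the head. If the tail is an interior vertex, then $A_2=0$ there. In every case, therefore, $F(\text{tail})\le A_1(\text{tail})$. If $A_1>0$ at the head, then the head is an interior vertex with $s>Ea$, and

$$\sigma-\rho\ge s/a-r/b-E>0$$

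there. In every case, therefore, $F(\text{head})\ge A_1(\text{head})$. Together,

$$F(\text{tail})\le A_1(\text{tail})\le A_1(\text{head})\le F(\text{head}).$$

On an active vertical edge we have $s\le0$ at the tail and $s\ge0$ at the head. The first inequality gives $F\le A_2$ at the tail. By the second, $A_2>0$ at the head forces $\sigma>\rho$, so $F\ge A_2$ at the head. The claim follows.

Every term in (3.3) is nonnegative for this $F$. Thus $A_1=A_2=0$ wherever $\sigma>\rho$, which gives the first implication. The second follows by replacing $(p,q,g)$ with $(-p,-q,-g)$. ∎

The lemma controls $s$ and $r$ where $\sigma\ne\rho$. A maximum principle carries this control to the remaining vertices.

**LEMMA 3.2.** *Suppose that $\operatorname{div}q=g$ and*

$$k_g\le a,\qquad|\partial_yq_1|\le a,\qquad l_g\le b,\qquad|\partial_xq_2|\le b .$$

*Then $|s|\le5a$ and $|r|\le5b$. Moreover, $m=\partial_x(p_1-q_1)=-\partial_y(p_2-q_2)$ satisfies*

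$$\|m\|_2^2\le16\Big(h_2\sum_y a\Big)\Big(h_1\sum_x b\Big),\qquad\|m\|_\infty\le Q+32T, \tag{3.4}$$

*where $Q=\max(\|\partial_xq_1\|_\infty,\|\partial_yq_2\|_\infty)$ and $T=\max(\max a,\max b)$.*

*Proof.* Apply Lemma 3.1 with $E=2$. If $\sigma>\rho$ at a vertex, then $-4\le\rho<\sigma\le4$ there, and symmetrically if $\sigma<\rho$. Hence at each vertex either $\sigma=\rho$ or $|\sigma|,|\rho|\le4$. In particular,

$$z:=(\sigma-4)_+=(\rho-4)_+ .$$

Applying $\partial_x\partial_y$ to $\operatorname{div}(p-q)=0$ yields

$$a\,\partial_x^2\sigma+b\,\partial_y^2\rho=0\quad\text{at interior vertices.} \tag{3.5}$$

Suppose that $\max z>0$, and choose a rightmost vertex of $\overline\Omega$ at which the maximum is attained. It is an interior vertex. Both $\sigma$ and $\rho$ take their maximal value $4+\max z$ there, and $\sigma$ is strictly smaller at the right neighbor. So $\partial_x^2\sigma<0$ and $\partial_y^2\rho\le0$, contrary to (3.5). The same argument applies to $-\sigma,-\rho$. We conclude that

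$$|\sigma|\le4,\qquad|\rho|\le4\quad\text{everywhere}, \tag{3.6}$$

which gives the bounds on $s$ and $r$.

Two summations by parts give

$$\|m\|_2^2=-\big(\partial_x(p_1-q_1),\partial_y(p_2-q_2)\big)=-h_1h_2\sum ab\,\sigma\rho .$$

This proves the first estimate in (3.4).

For the second, note that on interior edges

$$\partial_ym=a\,\partial_x\sigma,\qquad\partial_xm=-b\,\partial_y\rho . \tag{3.7}$$

By (3.6), the values of $m$ on two cells sharing an edge differ by at most $16T$. Call a cell *free* if none of its corners in the interior of $\Omega$ is an endpoint of an active edge.

Consider a cell that is not free, with an interior corner on an active edge $e$. If $e$ is vertical, then $\partial_xp_1\le0$ on one of the two cells adjacent to $e$. If $e$ is horizontal, then $\partial_yp_2\ge0$ on one of them. In both cases $m\le Q$ on one of the four cells around that corner. Hence $m\le Q+32T$ on the given cell.

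Now consider a free cell. At each of its interior corners, the indicator function of the corner and its negative are both admissible in (3.3). So $\sigma=\rho$ at all four corners. By (3.7),

$$\partial_y(a^{-1}\partial_ym)+\partial_x(b^{-1}\partial_xm)=\partial_x\partial_y(\sigma-\rho)=0$$

on this cell, where the terms belonging to boundary edges are zero. Thus the value of $m$ is a convex combination, with positive weights, of its values on the neighboring cells in $\Omega$.

If $\max m>Q+32T$, then every maximizing cell is free, and so all its neighbors are maximizing cells. Then $m$ is a positive constant, which contradicts $\sum m=0$. The lower bound follows by a change of sign. ∎

We shall use two reference fields $q$. Since $S_h(g)\ne\emptyset$, the function $g$ has mean zero. Let $\bar g(y)$ be its mean over a row of cells. The *row field* is defined by

$$\partial_xq_1=g-\bar g,\qquad\partial_yq_2=\bar g .$$

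Here $q_2$ depends only on $y$. With $\xi$ running over the midpoints of the edges on the line at height $y$,

$$\partial_yq_1(x,y)=\Big(1-\frac x{L_1}\Big)h_1\sum_{\xi<x}\partial_yg(\xi,y)-\frac x{L_1}\,h_1\sum_{\xi>x}\partial_yg(\xi,y).$$

Consequently

$$|\partial_yq_1|\le k_g,\quad\partial_xq_2=0,\quad\max(\|\partial_xq_1\|_2,\|\partial_yq_2\|_2)\le\|g\|_2,\quad Q\le2\|g\|_\infty . \tag{3.8}$$

The *potential field* is the unique field with $\operatorname{div}q=g$ and $P_hq=0$. It is estimated by Stampacchia's truncation method [13].

**LEMMA 3.3.** *The potential field satisfies $\|\nabla q\|_\infty\le C\|\nabla g\|_\infty$.*

*Proof.* We may assume that $G=\|\nabla g\|_\infty>0$. Orthogonality to all fields $(\partial_yF,-\partial_xF)$ gives $\partial_yq_1=\partial_xq_2$. Hence each $v=\partial_jq_i$ solves $(\partial_x^2+\partial_y^2)v=\partial_j(\partial_ig)$ on a periodic lattice, and it has mean zero. Regard $v$ as a step function on $\mathbb T$, and let $t_0$ be a median of it. For $t\ge t_0$ put $w=(v-t)_+$ and $V(t)=|\{v>t\}|$. Testing with $w$, and taking norms on $\mathbb T$, we find

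$$\|\nabla w\|_1^2\le4V(t)\|\nabla w\|_2^2\le4V(t)\,G\,\|\nabla w\|_1 .$$

Here $\|\nabla w\|_1$ is the total variation of the step function $w$, which vanishes on at least half of $\mathbb T$. The Sobolev–Poincaré inequality in $BV(\mathbb T)$ gives $\|w\|_2\le C_1GV(t)$ with $C_1=C_1(\Omega)$. So $I(t)=\|w\|_1$ satisfies $I\le C_1GV^{3/2}$ and $I'=-V$ almost everywhere. As long as $I>0$, it follows that $(I^{1/3})'\le-\frac13(C_1G)^{-2/3}$. Therefore $v\le t_0+3C_1|\mathbb T|^{1/2}G$. The same argument for $-v$ bounds the oscillation of $v$, and hence $v$ itself. ∎

We turn to the discrete counterpart of (1.2) and (1.3),

$$\min\ \tfrac12\|\operatorname{div}p+f\|_2^2+\tfrac\gamma2\|P_hp\|_2^2\quad\text{over }p\in\mathcal K_h,\qquad\gamma\ge0 . \tag{3.9}$$

**LEMMA 3.4.** *Let $p$ solve (3.9), and put $u=f+\operatorname{div}p$. Then*

$$\|\nabla u\|_\infty\le\|\nabla f\|_\infty+C\gamma\|\nabla P_hp\|_\infty . \tag{3.10}$$

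*If $\gamma=0$ and $1\le\tau<\infty$, then $\sum_x|\partial_yu|^\tau\le\sum_x|\partial_yf|^\tau$ on each interior horizontal grid line. The analogous inequality holds for $\partial_x$ on vertical lines.*

*Proof.* Let $d=P_hp$ and $\lambda=\nabla u-\gamma d$. By optimality, $p_i=\beta$ where $\lambda_i>0$ and $p_i=-\beta$ where $\lambda_i<0$. In particular, $s\,\partial_y\lambda_1\ge0$ at interior vertices.

Fix an interior horizontal line. On its edges, $v=\partial_yu$ satisfies

$$v-\partial_yf=\partial_xs+\partial_y^2p_2 .$$

Let $e$ be the function on these edges that vanishes on the first one and has $\partial_xe=\gamma\partial_yd_1$. Then $\partial_y\lambda_1=\partial_x(v-e)$, and

$$\theta:=\|e\|_\infty+\gamma\|d_2\|_\infty\le(L_1+L_2)\gamma\|\nabla d\|_\infty .$$

Let $\phi$ be nondecreasing and zero on $[-\theta,\theta]$. Where $\phi(v-e)>0$ we have $\lambda_2>0$, hence $p_2=\beta$ and $\partial_y^2p_2\le0$. Likewise $\partial_y^2p_2\ge0$ where $\phi(v-e)<0$. Since $s$ vanishes at both ends of the line,

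$$\sum_x\phi(v-e)\,(v-\partial_yf)\le-\sum_xs\,\partial_x[\phi(v-e)]\le0 . \tag{3.11}$$

Take for $\phi$ the indicator function of $(\theta+\|\partial_yf\|_\infty,\infty)$. Every edge with $\phi(v-e)\neq0$ would contribute a positive term on the left, so there is none. Thus $v\le\|\partial_yf\|_\infty+2\theta$, and (3.10) follows by symmetry.

If $\gamma=0$, then $e=0$ and $\theta=0$. Take $\phi(t)=|t|^{\tau-1}\operatorname{sign}t$, with $\phi(0)=0$, in (3.11) and apply Hölder's inequality. ∎

We arrive at estimates that depend neither on the mesh nor on $\beta$.

**THEOREM 3.5.** (a) *If $S_h(g)\ne\emptyset$, then its least norm element satisfies*

$$|\partial_yp_1-\partial_xp_2|\le k_g+l_g,\qquad\|\nabla p\|_\infty+\|\nabla P_hp\|_\infty\le C\|\nabla g\|_\infty .$$

(b) *There is $\gamma_0=\gamma_0(\Omega)>0$ such that for $0\le\gamma\le\gamma_0$ the solution of (3.9), taken of least norm if $\gamma=0$, satisfies $\|\nabla p\|_\infty\le C\|\nabla f\|_\infty$.*

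*Proof.* The first inequality in (a) is Lemma 3.1 with $a=b=1$, $q=0$, and $E=0$. For the second we may assume $g\ne0$. Let $q$ be the potential field. On $S_h(g)$ we have $P_hp=p-q$ and $\|p\|_2^2=\|p-q\|_2^2+\|q\|_2^2$. So the least norm element solves (3.2) for any constant weights $a=b$. By Lemma 3.3, the hypotheses of Lemma 3.2 hold with $a=b=C\|\nabla g\|_\infty$, and the estimate follows.

In (b), $p$ is the least norm element of $S_h(u-f)$. By (a) and (3.10),

$$\|\nabla p\|_\infty+\|\nabla P_hp\|_\infty\le C\|\nabla f\|_\infty+C\gamma\|\nabla P_hp\|_\infty .$$

The last term is absorbed if $C\gamma\le1$. ∎

## 4. Passage to the limit

Take a sequence of grids with $h=\max(h_1,h_2)\to0$. Identify each grid function with the step function on $\mathbb T$ that is constant on the $h_1\times h_2$ boxes centered at its nodes. Functions on $\Omega$ are reflected as in section 3. A field then belongs to $H_0(\operatorname{div})$ exactly when its extension has divergence in $L^2(\mathbb T)$. We use three facts.

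*Limits.* If grid functions converge weakly in $L^2$, then their difference quotients converge in distributions to the derivatives of the limit. Hence a weak limit of fields $p_h\in\mathcal K_h$ with $\|\operatorname{div}p_h\|_2$ bounded lies in $\mathcal K$. Further, if $|v_h|\le w_h$, $v_h\to v$ in distributions, and $w_h\to M$ weakly* as measures, then $v$ is a measure with $|v|\le M$.

*Interpolation.* Let $\varrho_h$ be an even, nonnegative mollifier of width $h$ on $\mathbb R$. For a scalar $v$, let $v^h$ consist of the cell means of $(\varrho_h\otimes\varrho_h)*v$. For a field $p$, let $p^h$ consist of the edge means of the corresponding components of $(\varrho_h\otimes\varrho_h)*p$. These operators are uniformly bounded on $L^2$ and converge on continuous functions. Thus $v^h\to v$ and $p^h\to p$ in $L^2$. If $p\in S(g)$, then $p^h\in S_h(g^h)$ by the divergence theorem. Jensen's inequality gives $\|v^h\|_\tau\le\|v\|_\tau$ and $\|\nabla v^h\|_\tau\le\|\nabla v\|_\tau$.

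*Row and column variations.* Let $v\in BV(\Omega)$. Its even extension has no jump on the lines of reflection, so its derivative does not charge them. Let $\chi_i$ be the uniform probability density on $[-h_i/2,h_i/2]$, and put $\vartheta_h=\chi_2*\chi_2*\varrho_h$. The values of $\partial_yv^h$ are samples of $((\chi_1*\varrho_h)\otimes\vartheta_h)*D_yv$. The grid translates of $h_1\,\chi_1*\varrho_h$ sum to one, and hence

$$k_{v^h}\le k_h[v]:=\vartheta_h*\mu_2[v]\quad\text{on the horizontal grid lines.} \tag{4.1}$$

The grid translates of $h_2\vartheta_h$ also sum to one. The step function $k_h[v]$ therefore has the same mass as the reflected measure $\mu_2[v]$ and converges to it weakly*. It is uniformly bounded if $\mu_2[v]$ has a bounded density. We define $l_h[v]\ge l_{v^h}$ in the same way from $\mu_1[v]$.

*Proof of Theorem 2.3.* (a) Solve (3.2) for $g^h$, with the row field as $q$ and with

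$$a=k_h[g]+h,\qquad b=l_h[g]+h .$$

By (3.8) and (4.1), Lemma 3.2 applies. A subsequence of the solutions converges weakly to some $p\in S(g)$. The bounds $|s|\le5a$ and $|r|\le5b$, together with (3.4) and (3.8), pass to the limit and give the stated estimates. Under the additional assumptions $Q$ and $T$ stay bounded, so all four derivatives of $p$ are bounded.

(b) Let $p_h$ be the least norm element of $S_h(g^h)$. Then $\|p_h\|_2\le\|p^h\|_2\to\|p\|_2$. Every weak limit point lies in $S(g)$ and thus equals $p$. Theorem 3.5(a) and (4.1) now give the curl inequality on all of $\mathbb T$, as well as the case $\tau=\infty$.

For $1<\tau<\infty$, the curl inequality and Hölder's inequality yield $\|\operatorname{curl}p\|_{L^\tau(\mathbb T)}\le C\|\nabla g\|_\tau$. Since $g$ has mean zero, the same bound holds for $\operatorname{div}p$. The Calderón–Zygmund inequality $\|\nabla p\|_\tau\le C(\|\operatorname{div}p\|_\tau+\|\operatorname{curl}p\|_\tau)$ on $\mathbb T$ completes the proof. ∎

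**LEMMA 4.1.** *Fix $\gamma\ge0$, and let $p_h$ solve (3.9) with datum $f^h$. Every weak limit point of $(p_h)$ solves (1.3), or (1.2) if $\gamma=0$.*

*Proof.* Comparison with the zero field bounds $\|\operatorname{div}p_h\|_2$. Let $p_h\rightharpoonup\bar p\in\mathcal K$ along a subsequence, and put $w=P\bar p$. Since $\operatorname{div}w^h=0$,

$$\|w\|_2^2=\lim(p_h,w^h)=\lim(P_hp_h,w^h)\le\|w\|_2\liminf\|P_hp_h\|_2 .$$

So the cost of $\bar p$ is at most the lower limit of the discrete minima.

Now let $p\in\mathcal K$. Choose a subsequence along which $\|P_hp^h\|_2$ tends to its upper limit $\ell$ and $P_hp^h\rightharpoonup z$. Then $Pz=z$ and

$$\ell^2=\lim(p^h,P_hp^h)=(Pp,z)\le\|Pp\|_2\,\ell .$$

Also $\operatorname{div}p^h+f^h\to\operatorname{div}p+f$ in $L^2$. So the upper limit of the discrete minima is at most the cost of $p$. ∎

*Proof of Proposition 2.4.* By Lemma 4.1 with $\gamma=0$, the images $u_h=f^h+\operatorname{div}p_h$ converge weakly to $u$. Lemma 3.4 and (4.1) give $k_{u_h}\le k_h[f]$. For $\varphi\in C_c^\infty(\Omega)$ we obtain in the limit

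$$|\langle D_yu,\varphi\rangle|\le\int\max_x|\varphi(x,y)|\,d\mu_2[f](y).$$

Hence $\mu_2[u]\le\mu_2[f]$ on open sets, and so on all Borel sets. The argument for $\mu_1$ is the same. Finally, Lemma 3.4 gives $\|\nabla u_h\|_\tau\le\|\nabla f^h\|_\tau\le\|\nabla f\|_\tau$, and this bound passes to the limit. ∎

*Proof of Theorem 2.1.* The function $g=u-f$ has mean zero, and $\mu_i[g]\le2\mu_i[f]$ by Proposition 2.4. In particular, $\|g\|_2\le C|Df|(\Omega)$. Theorem 2.3(a) now gives (2.1). It also gives the Lipschitz assertion, because $\|u\|_\infty\le\|f\|_\infty$ by truncation in (1.1).

Suppose that $y_0\in[0,L_2]$ is not an atom of $\mu_2[f]$, and let $I_\delta=(y_0-\delta,y_0+\delta)\cap(0,L_2)$. The mean of $p_1(x,\cdot)$ over $I_\delta$ is an $H^1$ function of $x$, and so is continuous on $[0,L_1]$. By (2.1), it differs from $p_1$ by at most $10\mu_2[f](I_\delta)$ almost everywhere in $(0,L_1)\times I_\delta$. Letting $\delta\to0$, we see that the essential oscillation of $p_1$ vanishes at every point $(x,y_0)$. The essential upper limit of $p_1$ is therefore a representative with the required continuity. The component $p_2$ is treated likewise. ∎

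*Proof of Theorem 2.2.* Parts (a) and (b) follow from Theorem 2.3(b) with $g=u-f$ and from Proposition 2.4. The bound in (c) follows from Theorem 3.5(b), Lemma 4.1, and the uniqueness of $p_\gamma$.

Comparing $p_\gamma$ with $p^\dagger$ in (1.3) shows that $\|Pp_\gamma\|_2\le\|Pp^\dagger\|_2$ and that $(p_\gamma)$ is a minimizing family for (1.2) as $\gamma\to0$. Its only limit point is therefore $p^\dagger$. The convergence is uniform by the Arzelà–Ascoli theorem. ∎

## 5. Smoothing without the solenoidal penalty

It is reported in [10, Remark 1] that $\gamma=0$ often works in computations, and some form of uniqueness is conjectured there. Literal uniqueness fails: for $f=0$, every divergence-free field in $\mathcal K$ solves (1.2). We show that for $f\in H^1(\Omega)$, smoothing alone selects one solution.

Let $\mathcal V=\{p\in H^1(\Omega)^2:\ p\cdot n=0\text{ on }\partial\Omega\}$, on which $\|\nabla p\|_2$ is an equivalent norm. Let $e(p)$ be the difference between $p$ and its pointwise projection onto $[-\beta,\beta]^2$. For $c>0$ let $p_c$ solve

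$$\min\ J_c(p)=\frac1{2c}\|\nabla p\|_2^2+\frac12\|\operatorname{div}p+f\|_2^2+\frac c2\|e(p)\|_2^2\quad\text{over }p\in\mathcal V .$$

This is problem (3.1) of [10] with $\gamma=0$, except that $\mathcal V$ replaces $H_0^1(\Omega)^2$. The change is needed for convergence in $H^1$, since by Example 1 below (1.2) may have no solution in $H_0^1(\Omega)^2$ even for smooth data.

**COROLLARY 5.1.** *Let $f\in H^1(\Omega)$ and $u_c=f+\operatorname{div}p_c$. Then (1.2) has a unique solution $p^*\in\mathcal V$ of least Dirichlet integral, and*

$$\|\nabla p_c\|_2^2+c\,\|u_c-u\|_2^2\le C\|\nabla f\|_2^2 .$$

*As $c\to\infty$, we have $p_c\to p^*$ in $H^1(\Omega)^2$ and $\|u_c-u\|_2=o(c^{-1/2})$.*

*Proof.* By Theorem 2.2(b), the closed convex set $S(u-f)\cap\mathcal V$ is nonempty. So $p^*$ exists, is unique, and satisfies $\|\nabla p^*\|_2\le C\|\nabla f\|_2$.

By Proposition 2.4, $\lambda=\nabla u$ belongs to $L^2$. Optimality gives $(\lambda,p'-p^*)\le0$ for $p'\in\mathcal K$. By density this holds for all measurable $p'$ with values in $[-\beta,\beta]^2$. Hence $(\lambda,p-p^*)\le(\lambda,e(p))$ for $p\in\mathcal V$. Expanding the data term, we find

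$$2cJ_c(p)-c\|u\|_2^2+\|\lambda\|_2^2=\|\nabla p\|_2^2+c\|\operatorname{div}(p-p^*)\|_2^2+R(p),$$

where

$$R(p)=c^2\|e(p)\|_2^2-2c(\lambda,p-p^*)+\|\lambda\|_2^2\ge\|c\,e(p)-\lambda\|_2^2 .$$

For $\varphi\in C_c^\infty(\Omega)^2$ we have $|e(p^*+\varphi/c)|\le|\varphi|/c$, and so $R(p^*+\varphi/c)\le\|\varphi-\lambda\|_2^2$. We compare $p_c$ with $p^*+\varphi/c$. The choice $\varphi=0$ gives the stated estimate and shows that $e(p_c)\to0$. Letting first $c\to\infty$ and then $\varphi\to\lambda$ in $L^2$ gives

$$\limsup_{c\to\infty}\big(\|\nabla p_c\|_2^2+c\|u_c-u\|_2^2\big)\le\|\nabla p^*\|_2^2 .$$

Every weak limit point of $(p_c)$ in $\mathcal V$ solves (1.2) and therefore equals $p^*$. The last inequality then yields strong convergence and $c\|u_c-u\|_2^2\to0$. ∎

## 6. Examples

In each example $f=-\operatorname{div}p^0$ for a feasible field $p^0$. Thus $u=0$, and the solutions are the feasible fields with the same divergence as $p^0$. We fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$.

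*Example 1 (no regularity is gained).* On $\Omega=(-1,1)^2$ take a measurable $\zeta$ with $|\zeta|\le1$, and set

$$p^0=\beta\big((1-x^2)\zeta(y),\ \chi(y)\big),\qquad f=\beta\big(2x\zeta(y)-\chi'(y)\big).$$

Let $p$ be any solution. Testing the divergence equation with functions of $y$ gives $\int_{-1}^1p_2\,dx=2\beta\chi(y)$. Hence $p_2=\beta$ in the strip $|y|<\frac12$. There $\partial_xp_1=\partial_xp_1^0$, and the boundary condition forces $p=p^0$ in the strip.

If $\zeta\in BV$, then in the strip $\mu_2[f]=2\beta|D\zeta|$ and

$$|D_yp_1|=\tfrac12(1-x^2)\,M_2[f].$$

The measure bounds in (2.1) are thus attained up to the numerical constant. If $\zeta$ jumps in $(-\frac12,\frac12)$, then every solution is discontinuous. Suitable choices of $\zeta$ also give data in $W^{1,\tau}$ with no solution in $W^{1,\tau'}$ for any $\tau'>\tau$, and continuous data with no solution in $BV$.

*Example 2 (a polynomial datum with no $C^1$ solution).* On $\Omega=(0,1)^2$ let

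$$f=\tfrac14-(1-x)(1-y),\qquad\omega(t)=\tfrac18t(1-t)(3-t),\qquad\beta=\max_{[0,1]}\omega=\omega(t_*),$$

where $t_*=(4-\sqrt7)/3<\frac12$. For $x\le y$ set

$$p_1^0=\tfrac18x(1-y)(3+3y-4x),\qquad p_2^0=\omega(y).$$

Extend $p^0$ to $x\geq y$ by exchanging both the variables and the components. Both components equal $\omega$ on the diagonal, so $p^0$ is Lipschitz. Its normal trace vanishes, and a direct calculation gives $\operatorname{div}p^0=-f$.

To check feasibility, let $x\le y$. If $y\le\frac35$, then $p_1^0$ is nondecreasing in $x$, so $0\le p_1^0\le\omega(y)$. If $y\ge\frac35$, then

$$0\le p_1^0\le\tfrac9{128}(1-y)(1+y)^2\le\omega(\tfrac35).$$

Hence $p^0\in\mathcal K$.

The integral of $\operatorname{div}p^0$ over $(0,t_*)^2$ equals $2t_*\beta$. Any continuous solution must therefore have $p_1=\beta$ on the right side of this square and $p_2=\beta$ on its upper side. Both components are then maximal at $(t_*,t_*)$. If $p$ were in $C^1(\Omega)^2$, its divergence would vanish there. But $-f(t_*,t_*)=(1-t_*)^2-\frac14>0$.

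*Example 3 (Theorem 2.2(b) with $\tau=\infty$ fails in three dimensions).* On $(-1,1)^3$, with the constraints $|p_i|\le\beta$ for $i=1,2,3$, let

$$p^0=\beta\big((1-|z|)(1-x^2)y,\ (1-|z|)\chi(y),\ \chi(z)\big).$$

The datum $f=-\operatorname{div}p^0$ is Lipschitz. Suppose that the least norm solution $p$ is Lipschitz, with a constant $L\ge\beta$. The constants below may depend on $L$ and $\beta$.

As in Example 1, $p_3=\beta$ for $|z|<\frac12$. On each such slice, $(p_1,p_2)$ therefore has the same planar divergence as $(p_1^0,p_2^0)$. Example 1 applied to the slice $z=0$ gives $p=p^0$ for $z=0$, $|y|\le\frac12$.

For $|y|\le\frac12$ and $0<z<\frac12$ define

$$\Psi(x,y,z)=\int_{-1}^x\big(\beta-p_2(\xi,y,z)\big)\,d\xi .$$

Then $0\le\partial_x\Psi\le Lz$, $\ \partial_y\Psi=p_1-p_1^0=O(z)$, and $\Psi(1,y,z)=2\beta z$. In particular,

$$\Psi\le z\min\big(2\beta,L(x+1)\big). \tag{6.1}$$

Choose $\eta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\eta\le1$ and $\eta\not\equiv0$, and put

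$$\varphi=\eta(y)\Big(z\min\big(2\beta,2L(x+1)\big)-\Psi\Big).$$

This function vanishes for $x=\pm1$. Let $w=(\partial_y\varphi,-\partial_x\varphi,0)$ for $0<z<\delta$, and $w=0$ elsewhere. Then $w$ is divergence-free, has zero normal trace, and is $O(z)$.

On the support of $w$ we have $|p_1|\le\beta/2+Lz$. Moreover, $\beta-p_2-w_2$ is there a convex combination of two numbers in $[0,2Lz]$. So $p+w$ is a solution for small $\delta$, and minimality requires $(p,w)\ge0$.

On the other hand, $p(x,y,z)=p^0(x,y,0)+O(z)$ on the support of $w$. Integration by parts and (6.1) give

$$\iint p\cdot w\,dx\,dy=-\beta\iint(1-x^2)\varphi\,dx\,dy+O(z^2)\le-c_0z+O(z^2)$$

with some $c_0>0$. Hence $(p,w)<0$ for small $\delta$, a contradiction.

## 7. Conclusions

On a rectangle, the bilaterally constrained predual has a solution in $BV$ or in $W^{1,\tau}$, $1<\tau\le\infty$, whenever its datum lies in that space, although no interior estimate is available. In the Sobolev and Lipschitz cases this is true of the least norm solution. The Lipschitz bound is uniform in $\beta$, in the mesh size, and in small $\gamma$, and it cannot be raised to $C^1$ regularity even for polynomial data. The proof uses a scalar stream function and the fact that grid lines meet the boundary at right angles. Curved domains and other anisotropies are not treated here, and we leave open whether in three dimensions some solution other than the least norm one is always Lipschitz for Lipschitz data.
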